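\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dbE}{\mathbb E}
\newcommand{\dbF}{\mathbb F}
\newcommand{\dbP}{\mathbb P}
\newcommand{\dbR}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\sC}{\mathscr C}
\newcommand{\sL}{\mathscr L}
\newcommand{\sM}{\mathscr M}
\newcommand{\sS}{\mathscr S}
\newcommand{\bx}{\mathbf x}
\newcommand{\e}{\varepsilon}
\newcommand{\les}{\leqslant}
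\newcommand{\ges}{\geqslant}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Which Cost Criteria Admit Optimal Linear Feedback?\\ A Converse to Stochastic Linear Quadratic Theory\\ in Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} A linear system driven by one Brownian motion produces a positive definite quadratic running cost. We let this cost process be ranked by an arbitrary monotone functional, subject to mild finiteness, continuity and strictness conditions. No expectation, discounting or recursive structure is assumed. We prove that every problem with multiplicative noise and finite value has an optimal constant linear feedback if and only if the functional is an increasing function of the initial value of a linear backward stochastic differential equation with constant coefficients. Thus the linear recursive costs studied by Li and Yong are, up to a change of scale, the only ones with this property. With additive noise, one more parameter appears. Under further regularity hypotheses, including a one-sided bound on the derivative at the optimum, optimality of affine feedbacks forces the functional to be a discounted exponential recursion of Hansen--Sargent type. This holds up to a change of scale, on the costs of all stabilizing affine feedbacks that stay strictly below breakdown. Every such recursion satisfies the hypotheses.

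\medskip
\noindent{\bf Keywords.} Linear quadratic control, recursive cost functional, closed-loop solvability, risk-sensitive control, backward stochastic differential equation, Riccati equation.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 93E20, 49N10, 49N45, 60H10, 91B16.

\section{Introduction}

Let $(\Omega,\mathcal F,\dbP)$ be a complete probability space carrying a one-dimensional standard Brownian motion $W(\cdot)$, with augmented natural filtration $\dbF=\{\mathcal F_t\}_{t\ges0}$. Write $\dbE_t=\dbE[\,\cdot\,|\mathcal F_t]$. Consider the {\it state equation}
\begin{equation}\label{state}
dX(t)=[AX(t)+Bu(t)]dt+[CX(t)+Du(t)]dW(t),\quad t\ges0,\qquad X(0)=x\in\dbR^n,
\end{equation}
and the running cost $c(t)=f(X(t),u(t))$, where $f$ is a positive definite quadratic form. To obtain a control problem, one has to turn the process $c(\cdot)$ into a number. The classical linear quadratic (LQ, for short) problem uses $\dbE\int_0^\infty c(t)dt$. A {\it recursive cost functional} \cite{DE,CE} uses instead the initial value of a backward stochastic differential equation (BSDE, for short), such as
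\begin{equation}\label{BSDE}
dY(t)=-[c(t)+g(Y(t),Z(t))]dt+Z(t)dW(t),\qquad t\ges0.
\end{equation}
Li and Yong \cite{LY2} treated the generator $g(y,z)=-Ey-Fz$, with positive constants $E,F$. In this case
\begin{equation}\label{mu}
Y(0)=\dbE\int_0^\infty\mu_{E,F}(t)c(t)dt,\qquad \mu_{E,F}(t)=e^{-Et-\frac12F^2t-FW(t)}.
\end{equation}
They showed that multiplication by $\sqrt{\mu_{E,F}}$ converts the problem into a classical one. In particular, a constant linear feedback, computed from an algebraic Riccati equation (ARE, for short), is optimal from every initial state.

\medskip
How far can the criterion be generalized before this conclusion is lost? LQ problems under a nonlinear $g$-expectation were introduced by Yong \cite{Y}, who obtained a Riccati equation only in a special case. The later theories in finite horizon \cite{LY1}, in infinite horizon \cite{LY2}, and with jumps and random coefficients \cite{MLM} all use linear generators. For one particular nonlinear robust model, Qi \cite{Q} observed that the value function is not quadratic. On the other hand, when the noise is additive, a truly nonlinear criterion is known to give linear rules. It is the exponential criterion of Jacobson \cite{J} and Whittle \cite{W}, in the discounted recursive form of Hansen and Sargent \cite{HS,HSTW}. These results concern criteria chosen in advance. To our knowledge, the criteria that preserve linear feedback have not been determined, even among those of the form \eqref{BSDE}.

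\medskip
We answer the question for general monotone functionals $\cJ(c)$ of the cost process. The class allows nonlinear BSDEs, expected disutility, conditional value-at-risk and non-exponential discounting. There are two main results.

\smallskip
{\it Multiplicative noise} (Theorem \ref{thmA}). Under the monotonicity, finiteness and continuity hypotheses (H1)--(H2) below, every problem \eqref{state} with finite value has an optimal constant linear feedback if and only if $\cJ$ is an increasing function of \eqref{mu}, for some real $E,F$. So risk neutrality, exponential discounting, a constant Girsanov kernel and the recursion itself all follow from the form of the optimal control. Systems with one control, $D=0$ and bounded paths already force the conclusion.

\smallskip
{\it Additive noise} (Theorem \ref{thmB}). Assume also (H3), and suppose that every problem strictly below breakdown has an optimal affine feedback at which $\cJ$ obeys a one-sided derivative bound. Then, on the costs of stabilizing affine feedbacks strictly below breakdown, $\cJ$ is an increasing function of the recursive cost with generator
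$$g(y,z)=-Ey-Fz+\tfrac\gamma2z^2 .$$
All $E>0$ and $F,\gamma\in\dbR$ occur.

\medskip
In neither result is the value function assumed to be quadratic or smooth. For the first, we place a small controlled system beside an arbitrary uncontrolled one. Linearity prevents the controller from reacting to the cost of the second system. This makes $\cJ$ constant along a family of directions, which turns out to span a hyperplane. With additive noise the two systems cannot be separated, since the same noise excites both. There we show that the marginal cost is a Girsanov density with an affine kernel, and obtain the quadratic term from the integrability of the level sets of the value function.

\medskip
Several earlier ideas are related to ours. Kalman's inverse problem \cite{K} fixes the form of the criterion and asks which weights make a given feedback optimal. Cass and Stiglitz \cite{CS} determined the expected utilities that give linear portfolio rules. Koopmans \cite{Ko} and Kupper and Schachermayer \cite{KS} characterized recursive and entropic criteria from axioms of stationarity or time consistency, which we do not impose. The principle that choices insensitive to a background payoff restrict preferences severely appears in Rabin and Weizs\"acker \cite{RW} and in Mu, Pomatto, Strack and Tamuz \cite{MPST}. The sufficiency halves of our theorems are essentially known; the new content is necessity.

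\section{Criteria and Closed-Loop Solvability}

Processes are $\dbF$-progressively measurable and are identified if they agree $dt\times d\dbP$-a.e. We write
$$\pair{\nu}{k}=\dbE\int_0^\infty\nu(t)k(t)dt,$$
and $K$ denotes a generic deterministic constant. A {\it stream} is a process with values in $[0,\infty)$, and $\sC$ is the set of streams. A number also denotes the corresponding constant stream. For $\lambda\ges0$, put
$$e_\lambda(t)=e^{-\lambda t},\qquad \sC_\lambda=\{c\in\sC\mid c\les Ke_\lambda\hbox{ for some }K\}.$$
A {\it criterion} is a map $\cJ:\sC\to[0,\infty]$. It is {\it strictly increasing at} $c$ if $\cJ(c+k)>\cJ(c)$ for every stream $k$ with continuous paths and $k(0)>0$. We introduce the following hypotheses.

\medskip
{\bf(H1)} If $c\les c'$, then $\cJ(c)\les\cJ(c')$. If $c_j\uparrow c$, then $\cJ(c_j)\to\cJ(c)$.

\medskip
{\bf(H2)} For some $\lambda\ges0$, the criterion is finite and unbounded on $\sC_\lambda$, and is strictly increasing at each point of $\sC_\lambda$. If $c_j\downarrow c$ in $\sC_\lambda$, then $\cJ(c_j)\to\cJ(c)$.

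\medskip
Unboundedness is a normalization, which can always be achieved by an increasing change of scale. For examples, let $\varpi>0$ be deterministic with $\varpi e_\lambda$ integrable, and put $I(c)=\int_0^\infty\varpi c\,dt$. Then (H1)--(H2) hold for the conditional value-at-risk of $I(c)$. They also hold for $\dbE\,U(I(c))$ whenever $U\ges0$ is continuous, strictly increasing and unbounded. BSDEs are treated in Corollary \ref{corg}.

\begin{lemma}\label{fatou} Let {\rm(H1)--(H2)} hold. If $c_j\to c$ a.e., then $\cJ(c)\les\liminf_j\cJ(c_j)$. If moreover $c_j\les Ke_\lambda$ for all $j$, then $\cJ(c_j)\to\cJ(c)$. If $c_j\to\infty$ a.e., then $\cJ(c_j)\to\infty$.
\end{lemma}

\begin{proof} For the first two claims use $\inf_{i\ges j}c_i$ and $\sup_{i\ges j}c_i$. For the last, apply the first to $c_j\wedge Ne_\lambda$ and let $N\to\infty$. \end{proof}

A control for \eqref{state} is a process that is a.s. locally square integrable in time.

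\medskip
{\bf Problem (LQ).} Given constant matrices $A,B,C,D$ of any compatible sizes and a positive definite quadratic form $f$, minimize $\cJ\big(f(X(\cdot),u(\cdot))\big)$ subject to \eqref{state}.

\begin{definition} Problem (LQ) is {\it closed-loop solvable} if there is a constant matrix $\Theta$ such that the feedback $u=\Theta X$ is optimal from every initial state.
\end{definition}

\section{Multiplicative Noise}

\begin{theorem}\label{thmA} Let {\rm(H1)--(H2)} hold. The following are equivalent.

\smallskip
{\rm(i)} Problem {\rm(LQ)} is closed-loop solvable whenever the control is scalar, $D=0$, and the uncontrolled state satisfies $|X(t)|^2\les K|x|^2e^{-\lambda t}$ a.s. for all $t,x$.

\smallskip
{\rm(ii)} Problem {\rm(LQ)} is closed-loop solvable whenever its value is finite at every initial state.

\smallskip
{\rm(iii)} There are constants $E>-\lambda$, $F\in\dbR$ and a continuous strictly increasing $\Phi:[0,\infty]\to[0,\infty]$, with $\Phi(\infty)=\infty$, such that
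$$\cJ(c)=\Phi\Big(\dbE\int_0^\infty\mu_{E,F}(t)c(t)dt\Big),\qquad c\in\sC.$$
\end{theorem}

We prepare the implication (i)$\,\Rightarrow\,$(iii) with three lemmas. A {\it background} is a stream $\Xi^\top Q\Xi$, where $Q$ is positive definite and $\Xi$ is a solution of an uncontrolled system \eqref{state} obeying the bound in (i). For instance, $\kappa e_\lambda$ is a background for each $\kappa\ges0$.

\begin{lemma}\label{dense} Every $c\in\sC_\lambda$ is the a.e. limit of backgrounds $c_j\les Ke_\lambda$, with $K$ independent of $j$.
\end{lemma}

\begin{proof} Let $\mathscr A$ consist of the processes $q^\top\Xi(\cdot)$, where $\Xi$ solves an uncontrolled linear system whose fundamental matrix is bounded by a deterministic constant. Direct sums and tensor products show that $\mathscr A$ is an algebra. It contains $1$, $e^{-t}$, $\cos W(t)$ and $\sin W(t)$. Adjoining a stable scalar filter shows that it contains the real and imaginary parts of
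$$\int_0^te^{-j(t-r)}e^{iW(r)}dr,\qquad j=1,2,\dots$$
These functions determine $t$ and the path of $e^{iW}$ on $[0,t]$, hence the continuous path $W(\cdot\wedge t)$. A countable separating family on a standard Borel space generates its $\sigma$-field. So $\mathscr A$ generates the progressive $\sigma$-field up to null sets, and by the monotone class theorem it is dense in the progressive processes in $L^2(e^{-t}dt\times d\dbP)$.

Composing with polynomials that approximate a truncation, we obtain uniformly bounded $k_j=q_j^\top\Xi_j\in\mathscr A$ converging a.e. to $\sqrt{c/e_\lambda}$. Choose $\delta_j>0$ with $\delta_j|\Xi_j|^2\les1/j$. Then $c_j=e_\lambda(k_j^2+\delta_j|\Xi_j|^2)$ is a background, with state $e^{-\lambda t/2}\Xi_j$, and has the required properties. \end{proof}

Put $a=\lambda+2$ and $G=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Our test system has state $(\xi,\chi)\in\dbR\times\dbR^2$:
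\begin{equation}\label{testA}
d\xi=(-a\xi+u)dt,\qquad d\chi=-(a+\tfrac12)\chi dt+G\chi dW,\qquad f=(\xi-\chi_1)^2+|\chi|^2+u^2.
\end{equation}
Thus $\chi(t)=e^{-at}e^{GW(t)}\chi(0)$ is a damped random rotation. Let $c(z;u)$ be the stream produced by the control $u$ from the initial state $z\in\dbR^3$. Given a feedback $\bar u=\theta\xi+\ell^\top\chi$, let $\bar c(z)$ be its stream. If $|\theta|\les1$, then $\bar c(z)\in\sC_\lambda$.

\begin{lemma}\label{gain} Let {\rm(H1)--(H2)} and {\rm(i)} hold. There is a single gain $(\theta,\ell)$, with $|\theta|\les1$, such that
\begin{equation}\label{bracket}
\cJ\big(c+\bar c(z)\big)\les\cJ\big(c+c(z;u)\big)
\end{equation}
for all $c\in\sC_\lambda$, all $z$, and all $u$ with $c(z;u)\in\sC_\lambda$.
\end{lemma}

\begin{proof} Take finitely many backgrounds, including $e_\lambda$. Form the direct sum of their systems with \eqref{testA}, adding the running costs. By (i), some feedback $\theta\xi+\ell^\top\chi+q^\top\Xi$ is optimal, where $\Xi$ collects the background states.

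If $q\ne0$, start from $z=0$ and $q^\top\Xi(0)\ne0$. The feedback then adds to the background a continuous stream that is positive at time $0$, while the zero control adds nothing. This contradicts (H2). Hence $q=0$. Setting all background states but one to zero, we get \eqref{bracket} for every control and every nonnegative multiple of each chosen background.

We claim that $|\theta|<1$. Suppose not, and take $z=(1,0,0)$ and $\bar c=\bar c(z)$. Let $u'$ be the outcome of the feedback $-\xi/\theta$. Its stream satisfies $c'\les2e_\lambda$. Since the vectors $(1,\theta)$ and $(1,-1/\theta)$ are orthogonal,
$$c\big(z;(1-\e)\bar u+\e u'\big)=(1-\e)^2\bar c+\e^2c',\qquad 0<\e<1.$$
Scaling the initial state and the control by $\sqrt s$ gives
$$\cJ(\kappa e_\lambda+s\bar c)\les\cJ\big((\kappa+2\e^2s)e_\lambda+(1-\e)^2s\bar c\big),\qquad\kappa,s\ges0.$$
Iterate this $j$ times from $(\kappa,s)=(0,1)$, and then compare with the zero control. We obtain
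$$\cJ(\bar c)\les\cJ\big([2\e+(1-\e)^{2j}]e_\lambda\big).$$
Letting $j\to\infty$ and then $\e\to0$ yields $\cJ(\bar c)\les\cJ(0)$, contrary to (H2).

For a background $c$, let $\mathcal G(c)$ be the set of gains with $|\theta|\les1$ for which \eqref{bracket} holds for all $z$ and $u$ as in the statement. These sets are closed by Lemma \ref{fatou}, and we have shown that they have the finite intersection property. Moreover, $\mathcal G(0)$ is bounded. Indeed, $4\bar c(z)\ges(\bar u-\theta\xi)^2=(\ell^\top\chi)^2$. If $\chi(0)\ne0$, $|\ell_j|\to\infty$ and $\ell_j/|\ell_j|$ converges, the corresponding streams tend to infinity a.e. Their costs then exceed that of the zero control.

So some gain belongs to every $\mathcal G(c)$. Lemmas \ref{fatou} and \ref{dense} extend \eqref{bracket} to all $c\in\sC_\lambda$. \end{proof}

Fix this gain, and denote the closed-loop pair by $(\bar\xi,\bar u)$. Let $\sL$ be the space of processes $k$ with $|k|\les Ke_\lambda$. It is the dual of the space of processes $\nu$ with $\pair{|\nu|}{e_\lambda}<\infty$. Let $\sL_{++}$ be the convex set of $c\in\sL$ with $c\ges\delta e_\lambda$ for some $\delta>0$. Define
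$$\cN=\big\{k\in\sL\bigm|\hbox{for each $c\in\sL_{++}$, the map $\tau\mapsto\cJ(c+\tau k)$ is constant near $0$}\big\}.$$
If $k\in\cN$, then $\cJ$ is constant on every segment in $\sL_{++}$ parallel to $k$.

\begin{lemma}\label{null} Let {\rm(H1)--(H2)} and {\rm(i)} hold. Then $\cN$ is a weak$^*$ closed proper subspace of $\sL$. For every initial state $z$ and every bounded control $v$ vanishing after some deterministic time, $\cN$ contains
\begin{equation}\label{tangent}
k_1=2(\bar\xi-\chi_1)\xi^v+2\bar uv,\qquad\hbox{where}\quad\xi^v(t)=\int_0^te^{-a(t-r)}v(r)dr.
\end{equation}
\end{lemma}

\begin{proof} Following two short segments in succession shows that $\cN$ is a subspace. By (H2), $e_\lambda\notin\cN$. Suppose $k_j\in\cN$, $|k_j|\les Ke_\lambda$ and $k_j\to k$ a.e. If $c\in\sL$, $c\ges2\delta e_\lambda$ and $|\tau|\les\delta/K$, then $\cJ(c+\tau k_j)=\cJ(c)$ for all $j$. Lemma \ref{fatou} gives $k\in\cN$. By the Krein--\v Smulian theorem, a subspace of $L^\infty$ closed under bounded a.e. convergence is weak$^*$ closed.

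Write $\bar c=\bar c(z)$. We have $c(z;\bar u+\e v)=\bar c+\e k_1+\e^2k_2$, with $k_1\in\sL$ and $k_2\in\sC_\lambda$. By \eqref{bracket} and scaling,
\begin{equation}\label{step}
\cJ(c)\les\cJ(c+s\e k_1+s\e^2k_2)\qquad\hbox{whenever }c\in\sC_\lambda,\ c\ges s\bar c,\ s>0,\ \e\in\dbR.
\end{equation}
Let $c\in\sL$ and $c\ges2\delta e_\lambda$. Choose $s>0$ with $s\bar c\les\delta e_\lambda$, and let $|\tau k_1|\les\delta e_\lambda$. Apply \eqref{step} $N$ times with $\e=\tau/(sN)$. All intermediate streams are at least $\delta e_\lambda$, so
$$\cJ(c)\les\cJ\Big(c+\tau k_1+\frac{\tau^2}{sN}k_2\Big)\longrightarrow\cJ(c+\tau k_1),\qquad N\to\infty.$$
The same argument, started at $c+\tau k_1$ with $-\tau$, gives the reverse inequality. \end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}] Clearly (ii) implies (i).

(i)$\,\Rightarrow\,$(iii). By Lemma \ref{null}, there is a nonzero process $\nu$, with $\pair{|\nu|}{e_\lambda}<\infty$, that annihilates $\cN$. We determine all such $\nu$. From \eqref{tangent} and Fubini's theorem,
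$$\nu(t)\bar u(t)=-\dbE_t\int_t^\infty e^{-a(r-t)}\nu(r)[\bar\xi(r)-\chi_1(r)]dr.$$
Hence, for each $z$, the process $\nu\bar u$ is an It\^o process with drift $\nu(a\bar u+\bar\xi-\chi_1)$.

First take $z=(1,0,0)$, so that $\bar\xi=e^{(\theta-a)t}$ and $\bar u=\theta\bar\xi$. If $\theta=0$, the drift must vanish, and $\nu=0$. Thus $\theta\ne0$, and
$$d\nu=-E\nu\,dt+N\,dW,\qquad E=\theta-2a-\theta^{-1},$$
for some process $N$. For general $z$, compute the drift of $\nu\bar u$ by It\^o's formula. The terms in $\bar\xi$ cancel, and what remains is
$$\Big\{\nu\big[(\theta^{-1}-\tfrac12)\ell+(1,0)^\top\big]+NG^\top\ell\Big\}^\top\chi=0.$$
Two orthogonal choices of $\chi(0)$ show that the vector in braces vanishes. In particular $\ell\ne0$. Taking the inner product with $G^\top\ell$ gives $N=-F\nu$, where $F=(1,0)G^\top\ell/|\ell|^2$. The constants $E,F$ depend only on the gain. Therefore $\nu$ is a multiple of $\mu=\mu_{E,F}$, and its integrability gives $E>-\lambda$.

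Since $\cN$ is weak$^*$ closed, $\cN=\{k\in\sL\mid\pair\mu k=0\}$. So $\cJ(c)=\Phi(\pair\mu c)$ on $\sL_{++}$, where $\Phi(r)=\cJ((E+\lambda)re_\lambda)$. By (H1)--(H2), $\Phi$ has the stated properties. The formula extends to $\sC_\lambda$ through $c+\delta e_\lambda\downarrow c$, and to $\sC$ through $c\wedge Ne_\lambda\uparrow c$.

(iii)$\,\Rightarrow\,$(ii). We follow \cite{LY2}. The pair $(\sqrt\mu X,\sqrt\mu u)$ solves \eqref{state} with coefficients
$$A-\tfrac F2C-\tfrac{4E+F^2}8I,\qquad B-\tfrac F2D,\qquad C-\tfrac F2I,\qquad D,$$
and $\pair\mu c$ is its classical cost. The finite horizon values $x^\top P_Tx$ of this classical problem are given by the differential Riccati equation (see \cite{SY}). They increase with $T$ and are bounded by the infinite horizon value. So $P_T$ converges to a solution $P\ges0$ of the ARE. By It\^o's formula, the associated feedback has cost at most $x^\top Px$. It is therefore optimal, and the same gain is optimal for the original pair. \end{proof}

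We now apply the theorem to \eqref{BSDE}. Let $g$ be Lipschitz, with $g(0,0)=0$, and suppose that $y\mapsto g(y,z)+\delta y$ is nonincreasing for some $\delta>0$. For bounded $c$, equation \eqref{BSDE} has a unique solution with bounded $Y$ \cite{BH,R}. Put $\cJ_g(c)=Y(0)$, and in general $\cJ_g(c)=\lim_N\cJ_g(c\wedge N)$.

\begin{corollary}\label{corg} For such $g$, every Problem {\rm(LQ)} with criterion $\cJ_g$ and finite value is closed-loop solvable if and only if $g(y,z)=-Ey-Fz$ on $[0,\infty)\times\dbR$, for some constants $E,F$.
\end{corollary}

\begin{proof} For bounded source terms $c,c'$ of either sign, linearization gives
\begin{equation}\label{linearize}
Y(0)-Y'(0)=\pair\nu{c-c'},\qquad d\nu=\nu(\alpha\,dt+\beta\,dW),\qu\nu(0)=1,
\end{equation}
with $-K\les\alpha\les-\delta$ and $|\beta|\les K$. These weights are positive, uniformly square integrable on bounded time intervals, and have uniformly small tails. Thus (H1)--(H2) hold with $\lambda=0$. Since $Y\ges0$ for streams, sufficiency follows from Theorem \ref{thmA}.

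Conversely, let (iii) hold. The constant stream $E\kappa$ gives $g(\Phi(\kappa),0)=-E\kappa$. Adding $1$ to it on $[0,\tau]$ gives $\Phi(\kappa+(1-e^{-E\tau})/E)=\Phi(\kappa)+\tau+o(\tau)$. So $\Phi$ is the identity, and $g(y,0)=-Ey$ for $y\ges0$.

Suppose $k(y,z):=g(y,z)+Ey+Fz\ne0$ for some $y>0$ and $z$. Let $d\widehat Y=(E\widehat Y+Fz)dt+z\,dW$, $\widehat Y(0)=y$. Freeze $\widehat Y$ at the exit time $\tau$ from a small interval around $y$ in $(0,\infty)$ on which $k(\cdot,z)$ does not vanish. Put $c=E\widehat Y\mathbf 1_{t\ges\tau}$. Then $\widehat Y$ solves the linear BSDE for $c$, so $\cJ_g(c)=y$. It also solves \eqref{BSDE} with source $c-k(\widehat Y,z)\mathbf 1_{t<\tau}$. This contradicts \eqref{linearize}. \end{proof}

\section{Additive Noise and the Exponential Recursion}

We turn to the state equation
\begin{equation}\label{stateB}
dX(t)=[AX(t)+Bu(t)+b]dt+\sigma dW(t),\qquad X(0)=x,
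\end{equation}
with constant $b,\sigma\in\dbR^n$. From now on, $f$ is a nonnegative quadratic polynomial with positive definite Hessian. Note that $\sqrt f$ is Lipschitz. Controls are required to satisfy $|u(t)|\les K_T(1+\sup_{r\les t}|W(r)|)$ on each interval $[0,T]$. This class contains the outcomes of all affine feedbacks and their bounded perturbations.

\medskip
{\bf Problem (LQG).} Minimize $\cJ\big(f(X(\cdot),u(\cdot))\big)$ subject to \eqref{stateB}.

\medskip
A {\it Gaussian stream} is a constant, or the stream of a feedback $u=\Theta X+v$ for which $A+B\Theta$ is Hurwitz. Sums and positive multiples of Gaussian streams are Gaussian. A risk-averse criterion may break down, that is, become infinite, on large Gaussian streams. This explains the following definition.

\begin{definition} (i) A stream $c$ is {\it subcritical} if, for some $\vartheta>1$, we have $\cJ(\vartheta c+N)<\infty$ for all constants $N$. Problem (LQG) is {\it subcritical} if from each initial state some control produces such a stream, with a common $\vartheta$.

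(ii) A stream $c$ is {\it regular} if $\cJ(c)<\infty$ and there is a finite, monotone, sublinear functional $\rho$ on the cone $\{k\mid0\les k\les Kc\hbox{ for some }K\}$ such that
$$\limsup_{\tau\downarrow0}\frac{\cJ(c+\tau k)-\cJ(c)}\tau\les\rho(k),\qquad\hbox{and}\qquad\rho(k_j)\to0\hbox{ whenever }k_j\downarrow0.$$
\end{definition}

\begin{remark}\label{concave} Regularity allows kinks. It holds if $\cJ$ has a G\^ateaux derivative $\pair\nu\cdot$ on this cone. If $\cJ$ is concave and satisfies (H1), it holds wherever $\cJ$ is finite, with
$\rho(k)=\inf_{\tau}\tau^{-1}[\cJ(c)-\cJ(c-\tau k)]$, the infimum being over small $\tau>0$.
If $\cJ$ is convex, and is finite and continuous from above on $[0,\vartheta c]$ for some $\vartheta>1$, it holds with $\rho$ the directional derivative.
\end{remark}

\noindent{\bf(H3)} Hypothesis (H2) holds with $\lambda=0$. The criterion is strictly increasing at every $c$ such that $\cJ(\vartheta c)<\infty$ for some $\vartheta>1$. If $c,c'$ are Gaussian and $c$ is subcritical, then $c+\delta c'$ is subcritical for small $\delta>0$, and $\cJ(c+\delta c')\to\cJ(c)$ as $\delta\downarrow0$.

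\medskip
We define the exponential recursion by its variational formula (see \cite{HSTW,Sk}). Fix $E>0$ and $F\in\dbR$. Let $\sM$ be the set of $\nu\ges0$ such that $e^{Et}\nu(t)$ is a martingale, $\nu(0)=1$, and
$$\Ent(\nu):=E\pair\nu{\log(\nu/\mu_{E,F})}<\infty.$$
Define $\cH=\cH_{E,F,\gamma}$ by $\cH(c)=\pair{\mu_{E,F}}c$ if $\gamma=0$, and otherwise by
$$\cH(c)=\sup_{\nu\in\sM}\Big\{\pair\nu c-\frac{\Ent(\nu)}\gamma\Big\}\quad(\gamma>0),\qquad
\cH(c)=\inf_{\nu\in\sM}\Big\{\pair\nu c-\frac{\Ent(\nu)}\gamma\Big\}\quad(\gamma<0).$$
Note that $\cH(0)=0$ and $\cH(c+N)=\cH(c)+N/E$.

\begin{theorem}\label{thmB} {\rm(i)} Let {\rm(H1)--(H3)} hold. Suppose that every subcritical Problem {\rm(LQG)} has a time-invariant affine feedback which, from every initial state, is optimal and produces a regular stream. Then there are unique constants $E>0$ and $F,\gamma\in\dbR$ such that
\begin{equation}\label{repB}
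\cJ(c)=\Phi\big(\cH_{E,F,\gamma}(c)\big),\qquad\Phi(r):=\cJ(Er),
\end{equation}
for every subcritical Gaussian stream $c$.

{\rm(ii)} Every $\cH_{E,F,\gamma}$ satisfies all the assumptions of {\rm(i)}.
\end{theorem}

Part (i) is proved in the next section. For part (ii), let $L^u$ be the generator of \eqref{stateB}, and consider the Bellman equation
\begin{equation}\label{bellman}
\min_u\{L^uw+f\}-Ew-F\zeta+\tfrac\gamma2\zeta^2=0,\qquad\zeta=\sigma^\top\nabla w,
\end{equation}
for a quadratic polynomial $w$. Its quadratic part is an ARE. Let $\bar u(x)$ be the minimizer, and put $\bar h=\gamma\zeta-F$. Along this feedback, $(w(X),\zeta(X))$ solves \eqref{BSDE} with $g=-Ey-Fz+\frac\gamma2z^2$. Let $\widetilde A$ be the linear part of $x\mapsto Ax+B\bar u(x)+\sigma\bar h(x)$. We call $w$ {\it stabilizing} if $\widetilde A-\frac E2I$ is Hurwitz. As usual for AREs, there is at most one stabilizing solution.

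The next result puts the classical theory into our setting, and contains part (ii).

\begin{proposition}\label{HS} The criterion $\cH$ satisfies {\rm(H1)--(H3)}. For this criterion, Problem {\rm(LQG)} is subcritical if and only if \eqref{bellman} has a convex stabilizing solution $w$. In that case $w$ is the value function, $\bar u$ is optimal, and its streams are regular.
\end{proposition}

\begin{proof} By Girsanov's theorem under finite entropy \cite{L}, each $\nu\in\sM$ has a kernel $h$ with
$$d\nu=\nu(-E\,dt+h\,dW),\qquad\Ent(\nu)=\tfrac12\pair\nu{(h+F)^2}.$$
Under the density $e^{ET}\nu(T)$, the process $W-\int h\,dt$ is a Brownian motion on $[0,T]$. Stability then gives $\pair\nu{c'}\les K(1+\Ent(\nu))$ for each Gaussian stream $c'$. The sublevel sets of $\Ent$ are weakly compact in $L^1$, by the de la Vall\'ee Poussin criterion.

{\it The hypotheses.} The case $\gamma=0$ is clear. For $\gamma\ne0$, the continuity requirements in (H1)--(H2) follow by exchanging two suprema, or two infima, or by weak compactness and semicontinuity.

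Let $k$ be a continuous stream with $k(0)>0$. If $\gamma<0$, a finite infimum is attained. Using a minimizer for $c+k$ gives strictness, and using a minimizer for $c$ gives the last part of (H3). If $\gamma>0$ and $\cH(\vartheta c)<\infty$, near maximizers for $c$ satisfy
$$\Ent(\nu)/\gamma\les\pair\nu c+1\les\vartheta^{-1}[\cH(\vartheta c)+\Ent(\nu)/\gamma]+1.$$
They lie in a weakly compact sublevel set, on which $\pair\nu{k\wedge1}$ has a positive minimum. This gives strictness. The last part of (H3) follows from convexity, since small multiples of $c'$ have finite cost.

{\it A verification identity.} Let $w$ solve \eqref{bellman}, and let $2R$ be the Hessian of $f$ in $u$. If a control has stream $c$ and $\pair\nu c<\infty$, It\^o's formula gives
\begin{equation}\label{squares}
\pair\nu c-\frac{\Ent(\nu)}\gamma=w(x)+\Big\langle\nu,\ |R^{\frac12}(u-\bar u(X))|^2-\frac{(h-\bar h(X))^2}{2\gamma}\Big\rangle.
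\end{equation}
For $\gamma=0$, take $\nu=\mu_{E,F}$ and omit the two fractions. If $w$ is stabilizing, let $\bar c$ be the closed-loop stream and $\bar\nu$ the weight with kernel $\bar h(X)$. Then $\bar\nu\in\sM$ and $\pair{\bar\nu}{\bar c}<\infty$.

{\it The case $\gamma\les0$.} A finite value implies, on taking means, that $(A-\frac E2I,[B\ \sigma])$ is stabilizable; omit $\sigma$ if $\gamma=0$. The deterministic LQ theorem supplies a stabilizing solution. Identity \eqref{squares}, concavity and Remark \ref{concave} give all the claims.

{\it The case $\gamma>0$.} The Hessian $P$ of a convex solution is positive definite, because on $\ker P$ the quadratic part of \eqref{bellman} reduces to that of $\min_uf$. So such a solution is bounded below. It\^o's formula and Fatou's lemma then give $\pair\nu{\bar c}\les w(x)+\Ent(\nu)/\gamma$ for all $\nu\in\sM$, that is, $\cH(\bar c)\les w(x)$. By the implicit function theorem, a convex stabilizing solution persists when $f$ is replaced by $\vartheta f$ with $\vartheta$ near $1$. Hence its existence implies subcriticality.

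Conversely, let the problem be subcritical. Let $\partial_Tw_T$ equal the left side of \eqref{bellman} at $w_T$, with $w_0=0$. The quadratic polynomials $w_T$ increase with $T$, since $\partial_Tw_T$ solves a linear Kolmogorov equation with nonnegative initial value. For any control, use the kernel $-F+\gamma\sigma^\top\nabla w_{T-t}(X(t))\mathbf 1_{t<T}$. It has linear growth in $W$, so it defines an element of $\sM$, and It\^o's formula gives $w_T(x)\les\cH(c)$. Thus $w_T$ exists for all $T$ and converges to a nonnegative solution $w$. By the preceding paragraph, $w$ is the value and $\bar u$ is optimal.

The same argument for $\vartheta f$ gives a positive definite solution of the ARE with $\vartheta\gamma$ in place of $\gamma$. Now we use a standard fact \cite[Theorem 4.8]{BB}: if a game ARE with positive definite weights has a positive definite solution for a strictly larger $\gamma$, then the limit of its Riccati flow from $0$ is stabilizing. So $w$ is stabilizing.

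For regularity, put $d(\nu)=\frac12\pair\nu{(h-\bar h(X))^2}=E\pair\nu{\log(\nu/\bar\nu)}$. For $0\les k\les K\bar c$, \eqref{squares} and stability give
$$\cH(\bar c+\tau k)-\cH(\bar c)=\sup_\nu\{\tau\pair\nu k-d(\nu)/\gamma\},\qquad
\pair\nu{\bar c}^{\frac12}\les\pair{\bar\nu}{\bar c}^{\frac12}+Kd(\nu)^{\frac12}.$$
Only weights with $d(\nu)=O(\tau)$ matter in the supremum. By Pinsker's inequality and Scheff\'e's lemma, $\nu\bar c\to\bar\nu\bar c$ in $L^1$ as $d(\nu)\to0$. Hence we may take $\rho(k)=\pair{\bar\nu}k$. \end{proof}

\section{Necessity of the Exponential Recursion}

Throughout this section, $\cJ$ satisfies the assumptions of Theorem \ref{thmB}(i).

Fix subcritical Gaussian streams $c^j=f_j(X^j)$, $1\les j\les r$, where $X^j$ solves an uncontrolled system \eqref{stateB} with Hurwitz matrix $A_j$. Choose $a$ larger than all their spectral radii. We adjoin three scalar states and two controls:
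\begin{equation}\label{testB}
\begin{gathered}
d\eta=(-a\eta+u)dt+dW,\qquad d\xi=v\,dt,\qquad dy=0,\\
f_s=s_0(\eta^2+u^2)+\sum_{j=1}^rs_jf_j(x^j)+\xi^2+v^2+y^2.
\end{gathered}
\end{equation}
The state $\xi$ will reveal the discount rate, $\eta$ the Girsanov kernel, and $y$ the level sets of the value function.

Write $\bx=(x',y)$, with $x'=(x^1,\dots,x^r,\eta,\xi)$. Let $A$ and $\sigma$ now be the state matrix and noise vector of the whole system. Since $e^{At}$ is bounded, a change of initial state changes a stream $c$ to at most $(1+\e)c+N_\e$, for each $\e>0$.

Let $\sS$ be the set of $s\in(0,\infty)^{r+1}$ for which the zero control has a subcritical stream from one, and hence every, initial state. By (H3) it is nonempty. It is stable under decreasing the weights. For $s\in\sS$, fix an optimal affine feedback $(\bar u,\bar v)$ with regular streams. Denote its state, stream and value by $\bar X$, $\bar c$ and $V_s(\bx)$. We work on
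$$\cO=\{\bx\mid\xi>0,\ y>0\}.$$
From an initial state in $\cO$, we have $1+|\bar X|^2+\bar u^2+\bar v^2\les K\bar c$.

Three facts follow at once.

\smallskip
(a) $V_s$ is strictly increasing in $y>0$, and $V_s(\bx)\ges\cJ(y^2)\to\infty$ as $y\to\infty$.

\smallskip
(b) $\bar v=\theta\xi$ for some constant $\theta$. Indeed, if $\bar v\ne0$ at a state with $\xi=0$, replacing $v$ by $0$ while keeping the process $\bar u$ would strictly lower the cost, by (H3).

\smallskip
(c) $(s,\bx)\mapsto V_s(\bx)$ is continuous along every convergent sequence in $\sS\times\cO$ on which the feedback coefficients are bounded. For upper semicontinuity, keep the optimal control process of the limit point. The nearby streams are at most $(1+o(1))\bar c$, and $\bar c$ is regular. For lower semicontinuity, pass to convergent feedback coefficients and apply Lemma \ref{fatou}.

\smallskip
Let $\cT$ be the space of first variations of $\bar c$ under bounded control variations that vanish after a deterministic time. A {\it multiplier} at $(s,\bx)$ is a process $\nu\ges0$ with $\pair\nu{\bar c}<\infty$ that annihilates $\cT$.

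\begin{lemma}\label{dini} Let $\tau\mapsto(s(\tau),\bx(\tau))\in\sS\times\cO$, $\tau\ges0$, have velocity $(\dot s,\dot\bx)$ at its initial point $(s,\bx)$. Put
$$k(t)=\dot s^\top\nabla_sf_s(\bar X(t),\bar u(t),\bar v(t))+\nabla_\bx f_s(\bar X(t))^\top e^{At}\dot\bx.$$
Then there is a multiplier $\nu$, possibly zero, such that
$$\limsup_{\tau\downarrow0}\frac{V_{s(\tau)}(\bx(\tau))-V_s(\bx)}\tau\les\pair\nu k.$$
\end{lemma}

\begin{proof} Let $\sL_{\bar c}$ be the space of processes bounded by a multiple of $\bar c$. It contains $k$ and $\cT$. With $\rho$ from the definition of regularity, define on $\sL_{\bar c}$ the sublinear functional
$$\widehat\rho(l)=\inf_{k'\in\cT}\rho\big((l+k')^+\big).$$
In the perturbed problem, use the original optimal control process plus $\tau$ times the variation that produces $k'$. Its stream differs from $\bar c+\tau(k+k')$ by at most $o(\tau)\bar c$, with deterministic $o(\tau)$. So, for any $\e>0$ and small $\tau$, it is at most $\bar c+\tau[(k+k')^++\e\bar c]$. Hence the upper limit in the statement is at most $\widehat\rho(k)$.

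By the Hahn--Banach theorem, some linear functional is dominated by $\widehat\rho$ and agrees with it at $k$. It vanishes on $\cT$. It is positive, because $\widehat\rho$ vanishes on nonpositive processes. It is continuous along sequences decreasing to zero, because $\rho$ is. The Radon--Nikodym theorem represents it by a multiplier. \end{proof}

We shall use repeatedly that a continuous function is nonincreasing if its upper right Dini derivative is everywhere nonpositive. In particular, (a), (c) and Lemma \ref{dini} show that, for fixed $s$, the points with a nonzero multiplier are dense in $\cO$.

\begin{lemma}\label{mult} Fix $s\in\sS$. Then $-1<\theta<0$. Put $E=\theta-\theta^{-1}$, and write $d\bar u=\alpha(\bar X)dt+\beta dW$, with $\alpha$ affine and $\beta$ constant. Then $\beta\ne0$, and every multiplier at $\bx\in\cO$ is a multiple of the solution $\nu^\bx$ of
\begin{equation}\label{kernel}
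d\nu=\nu[-E\,dt+h(\bar X)dW],\quad\nu(0)=1,\qquad h=\frac{(E+a)\bar u+\eta-\alpha}\beta.
\end{equation}
If $\bar b$ is the closed-loop drift and $\widetilde A$ is the linear part of $\bar b+\sigma h$, then $\widetilde A-\frac E2I$ is Hurwitz.
\end{lemma}

\begin{proof} Let $\nu$ be a nonzero multiplier. Varying $v$ and $u$ gives
\begin{equation}\label{foc}
\theta\nu(t)\xi(t)=-\dbE_t\int_t^\infty\nu\xi\,dt',\qquad
\nu(t)\bar u(t)=-\dbE_t\int_t^\infty e^{-a(t'-t)}\nu\eta\,dt'.
\end{equation}
Here $\xi(t)=e^{\theta t}\xi(0)>0$. The first identity shows that $\theta<0$ and that $e^{Et}\nu(t)$ is a martingale. Thus $\nu(0)>0$. Since $\pair\nu1<\infty$, we have $E>0$, or $\theta>-1$.

Write $d\nu=-E\nu\,dt+N\,dW$. By the second identity, the drift of $\nu\bar u$ is $\nu(a\bar u+\eta)$. Hence
$$\beta N=\nu\psi(\bar X),\qquad\psi:=(E+a)\bar u+\eta-\alpha.$$
This gives \eqref{kernel}, provided $\beta\ne0$.

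Suppose $\beta=0$. Then $\psi(\bar X)=0$ up to a positive stopping time. If an affine function of $\bar X$ vanishes on such an interval, so do its diffusion coefficient and its drift, and the drift is again affine. Consequently the linear part of $\psi$ vanishes on
$$\mathcal R=\operatorname{span}\{\bar A^j\sigma\mid j\ges0\},$$
where $\bar A$ is the linear part of $\bar b$. Let $\Pi$ be the linear part of $\bx\mapsto(\eta,\bar u(\bx))^\top$. On $\mathcal R$ we have
$$\Pi\bar A=\Lambda\Pi,\qquad\Lambda=\begin{pmatrix}-a&1\\1&E+a\end{pmatrix},\qquad\Pi\sigma=\begin{pmatrix}1\\0\end{pmatrix}.$$
So $\Pi\mathcal R=\dbR^2$, and both eigenvalues of $\Lambda$ are eigenvalues of $\bar A|_{\mathcal R}$. One is smaller than $-a$ and the other is larger than $a$. But $\mathcal R$ lies in the $\bar A$-invariant subspace $\{\xi=y=0\}$. There $\bar A$ is block triangular, with diagonal blocks $A_1,\dots,A_r$ and one scalar. It has at most one eigenvalue of modulus larger than $a$, a contradiction.

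Finally, by Girsanov's theorem, weighting by $e^{Et}\nu^\bx(t)$ gives $\bar X$ the drift $\bar b+\sigma h$. On a dense subset of $\cO$ we have $\pair{\nu^\bx}{|\bar X|^2}<\infty$. Subtracting the weighted means at two such points $\bx_1,\bx_2$ shows that $e^{(\widetilde A-\frac E2I)t}(\bx_1-\bx_2)$ is square integrable. These differences span the state space. \end{proof}

Apply Lemma \ref{dini} to both orientations of a $C^1$ curve in $\sS\times\cO$. With Lemma \ref{mult}, this yields:
\begin{equation}\label{principle}
\hbox{if $V$ is continuous on the curve and $\pair{\nu^\bx}k=0$ at each point, then $V$ is constant on it.}
\end{equation}

\begin{lemma}\label{single} For each $s\in\sS$ there are constants $F,\gamma$ and a convex stabilizing solution $w$ of \eqref{bellman} for the problem \eqref{testB}, such that $V_s=\phi\circ w$ on $\cO$. Here $\phi$ is continuous and strictly increasing on the open half-line $w(\cO)$. The minimizer in \eqref{bellman} is $(\bar u,\bar v)$, and $h=\gamma\zeta-F$, where $\zeta=\sigma^\top\nabla w$ is nonconstant. The variables $\xi,y$ enter $w$ only through the summand $-\theta\xi^2+y^2/E$.
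\end{lemma}

\begin{proof} Define
$$p(\bx)=\dbE\int_0^\infty\nu^\bx(t)e^{A^\top t}\nabla_\bx f_s(\bar X(t))dt.$$
By Lemma \ref{mult}, this is a well-defined affine vector field. If $P$ is its Jacobian, Kolmogorov's equation reads
\begin{equation}\label{adjoint}
P(\bar b+\sigma h)+(A^\top-EI)p+\nabla_\bx f_s=0.
\end{equation}
Direct integration gives $p_y=2y/E$ and $p_\xi=-2\theta\xi=-2\bar v$. The second identity in \eqref{foc} holds at $t=0$ by continuity. It gives $p_\eta=-2s_0\bar u$ on a dense subset of $\cO$, hence everywhere.

By \eqref{principle}, $V_s$ is constant along curves in $\cO$ with $p^\top\dot\bx=0$. In particular, it is preserved by the local flows of the vector fields
$$D_i=\partial_i-\frac{Ep_i}{2y}\partial_y,$$
where $i$ runs over the coordinates of $x'$. A commutator of two such flows returns to the same $x'$ with the same value of $V_s$. By (a), it returns to the same $y$. Thus $[D_i,D_j]=0$. Writing $p_i=p_i^0(x')+q_iy$, this says
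$$\frac E{2y}(\partial_ip_j^0-\partial_jp_i^0)+\frac{E^2}{4y^2}(q_ip_j^0-q_jp_i^0)=0,\qquad y>0.$$
Both brackets must vanish. Take $j$ to be the coordinate $\xi$, for which $q_j=0$ and $p_j^0\ne0$. We get $q_i=0$ for all $i$. Therefore
$$p=\nabla w,\qquad w(\bx)=w^0(x')+y^2/E,$$
for a quadratic polynomial $w^0$. The formula for $p_\xi$ gives the stated dependence on $\xi$.

If $w^0$ were not convex, it would be bounded above and tend to $-\infty$ on some ray in $\{\xi>0\}$. Lift this ray to a level set of $w$ in $\cO$. On the lift, $V_s$ is constant and $y\to\infty$, contradicting (a). So $w^0$ is convex. Each level set of $w$ in $\cO$ is then a graph over a convex set. Hence $V_s=\phi\circ w$, and the properties of $\phi$ follow from (a) and (c).

The formulas for $p_\xi$ and $p_\eta$ say that $(\bar u,\bar v)$ attains the minimum in
$$\Psi:=\min_{u,v}\{L^{u,v}w+f_s\}-Ew.$$
Since $P$ is symmetric, $\nabla\zeta=P\sigma$. Its $\eta$-component is $\sigma^\top\nabla p_\eta=-2s_0\beta\ne0$. Differentiating $\Psi$ and using \eqref{adjoint}, we obtain
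$$\nabla\Psi=P\bar b+A^\top p+\nabla_\bx f_s-Ep=-h\nabla\zeta.$$
Symmetry of the Hessian of $\Psi$ forces $\nabla h$ to be a multiple of $\nabla\zeta$. Thus $h=\gamma\zeta-F$ for some constants $F,\gamma$, and $\Psi-F\zeta+\frac\gamma2\zeta^2$ is constant. As $E>0$, there is a unique choice of the additive constant in $w$ that makes it zero. Then $w$ solves \eqref{bellman}, and it is stabilizing by Lemma \ref{mult}. \end{proof}

At this stage, each test problem has its own parameters. We now show that they agree.

\begin{lemma}\label{common} The constants $E,F,\gamma$ do not depend on $s\in\sS$, and the functions $\phi$ are restrictions of a single function.
\end{lemma}

\begin{proof} Any two points of $\sS$ have a common lower bound in $\sS$. So it suffices to consider a segment $s(\tau)$, $0\les\tau\les1$, with nonnegative velocity. Index all objects by $\tau$, put $\kappa=y^2$, and write the value as $V_\tau(x',\kappa)$. It is nondecreasing in $\tau$. Fix $x'_*$ with $\xi$-coordinate $1$, and set
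$$\Delta_\tau(x')=E_\tau[w^0_\tau(x')-w^0_\tau(x'_*)].$$
By Lemma \ref{single}, for $\xi>0$,
\begin{equation}\label{cash}
V_\tau(x',\kappa)=V_\tau\big(x'_*,\kappa+\Delta_\tau(x')\big)
\end{equation}
whenever both last arguments are positive. The variable $\xi$ enters $\Delta_\tau$ only through $(1-\theta_\tau^2)(\xi^2-1)$.

{\it Continuity in $\tau$.} From \eqref{cash} and (a),
$$\cJ\big(1+|\Delta_\tau(x')|\big)\les\max\{V_1(x',1),V_1(x'_*,1)\}.$$
Hence the coefficients of the polynomials $\Delta_\tau$ are bounded.

Next, $1-\theta_\tau^2$ is bounded away from zero. Otherwise, let $x'$ differ from $x'_*$ only by having $\xi>1$. Then \eqref{cash}, for a suitable $\tau$, would give $V_0(x',1)\les V_1(x'_*,2)$. This is impossible for large $\xi$, because $V_0(x',1)\ges\cJ(1+\Delta_0(x'))\to\infty$.

Since $E_\tau\ges1-\theta_\tau^2$, the feedbacks $\bar u_\tau=-\partial_\eta\Delta_\tau/(2s_0(\tau)E_\tau)$ and $\bar v_\tau=\theta_\tau\xi$ have bounded coefficients. By (c), $V$ is jointly continuous. By \eqref{cash} and strict monotonicity in $\kappa$, the polynomial $\Delta_\tau$ is continuous in $\tau$.

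Now $s(\tau)$ and the coefficients of $\Delta_\tau$ determine, in turn, $\theta_\tau$, $E_\tau$, $\nabla w_\tau$, the feedback, $h_\tau$, $\gamma_\tau$, $F_\tau$ and the constant term of $w_\tau$. The formulas are smooth, because $-1<\theta_\tau<0$ and $\beta_\tau\ne0$. So all these objects are continuous in $\tau$, and they are $C^1$ if $\Delta_\tau$ is.

{\it Differentiation in $\tau$.} Let $\dot f\ges0$ be the derivative of $f_{s(\tau)}$, evaluated at the feedback for $\tau$. Let $\widetilde L_\tau$ be the generator with drift $\bar b_\tau+\sigma h_\tau$. The quadratic polynomial $\omega_\tau=\pair{\nu_\tau^\bx}{\dot f}\ges0$ is continuous in $\tau$ and satisfies
\begin{equation}\label{omega}
\widetilde L_\tau\omega_\tau-E_\tau\omega_\tau+\dot f=0.
\end{equation}
It does not depend on $\xi$ or $y$, since neither $\bar u_\tau$ nor $h_\tau$ does.

By \eqref{principle}, $V$ is constant along the curves on which $x'$ is fixed and $\dot\kappa=-E_\tau\omega_\tau(x')$. Compare two such curves, at $x'$ and $x'_*$, by means of \eqref{cash}, starting from a large $\kappa$. We find
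$$\dot\Delta_\tau(x')=E_\tau[\omega_\tau(x')-\omega_\tau(x'_*)].$$
So $\Delta_\tau$ is $C^1$. The coefficient of $\xi^2$ shows that $\theta_\tau$, and hence $E_\tau=E$, is constant. Thus $\dot w_\tau=\omega_\tau+\iota_\tau$, for some number $\iota_\tau$. Differentiating \eqref{bellman} and subtracting \eqref{omega} gives
$$-E\iota_\tau-\dot F_\tau\zeta_\tau+\tfrac12\dot\gamma_\tau\zeta_\tau^2=0.$$
Since $\zeta_\tau$ is a nonconstant affine function, $\iota_\tau=\dot F_\tau=\dot\gamma_\tau=0$.

In particular, $w_\tau$ is also constant along the curves above. They can be followed backward from any point at $\tau=1$, since $\kappa$ does not decrease in that direction. Hence $\phi_0$ extends $\phi_1$. \end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}(i)] Let $\cH=\cH_{E,F,\gamma}$, with the constants of Lemma \ref{common}. Let $V_s^\cH$ be the value of \eqref{testB} under $\cH$. By Proposition \ref{HS} and the last two lemmas,
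\begin{equation}\label{values}
V_s=\phi\circ V_s^\cH\quad\hbox{on }\cO,\qquad s\in\sS.
\end{equation}
Let $c$ be $0$ or one of the $c^j$, and fix $y^2=\kappa>0$. Take $\xi^2=\delta$, and give all weights the value $\delta$, except that $s_j=1+\delta$ if $c=c^j$. By (H3), $s\in\sS$ for small $\delta$. Since $\cH((1+\delta)c)\les V_s^\cH<\infty$, the stream $c$ is also subcritical for $\cH$.

Every control has stream at least $c+\kappa$. The zero control has stream $c+\kappa+\delta c'$, with a fixed Gaussian $c'$. Let $\delta\downarrow0$ in \eqref{values}, using (H3) for both criteria. We obtain
$$\cJ(c+\kappa)=\phi\big(\cH(c)+\kappa/E\big),\qquad\kappa>0.$$
The argument of $\phi$ lies in its open domain, because the same limit with $\kappa/2$ lies in the closure. Taking $c=0$ gives $\phi=\Phi$ on $(0,\infty)$. Letting $\kappa\downarrow0$ proves \eqref{repB} for $c^1,\dots,c^r$, from all initial states of their systems.

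It remains to show that the constants do not depend on this finite list. Include in every list the streams $e^{-2t}$ and $\delta_0\chi^2$, where $d\chi=-\chi\,dt+dW$ and $\delta_0>0$ is fixed and small. By \eqref{repB}, $E\cH(c)$ is the unique constant stream with the same $\cJ$-value as $c$. So it depends only on $\cJ$.

For the first stream it equals $E/(E+2)$, which determines $E$. Then $w(\chi(0))=\cH(\delta_0\chi^2)$ is determined by $\cJ$. By Proposition \ref{HS} with $B=0$,
$$\tfrac12w''-\chi w'-Ew+\delta_0\chi^2-Fw'+\tfrac\gamma2(w')^2=0.$$
The coefficient of $\chi^2$ shows that $w''\ne0$. Thus $w'$ and $(w')^2$ are linearly independent, and $F,\gamma$ are determined. This proves both \eqref{repB} and uniqueness. \end{proof}

\begin{remark} By uniqueness, $\cH_{E,F,\gamma}$ with $\gamma\ne0$ is not an increasing function of any criterion \eqref{mu}. So, by Theorem \ref{thmA}, it loses closed-loop solvability for some system with $D=0$ and bounded uncontrolled paths. The extra parameter is special to additive noise.
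\end{remark}

\section{Conclusions}

Within the monotone criteria satisfying (H1)--(H2), closed-loop solvability of all LQ problems with multiplicative noise and finite value characterizes the linear recursive cost of \cite{LY2}, with real $E,F$ and up to a change of scale. With additive noise, and under the further regularity assumed in Theorem \ref{thmB}, exactly one parameter of risk sensitivity can be added. The second result identifies the criterion on subcritical Gaussian streams and makes no claim about other streams. Both results concern time-invariant feedbacks and one Brownian motion, and both use systems of every state dimension. We have not determined what remains true when the dimension is bounded.

\end{document}
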